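# Deciding the efficiency of eigenvector weights: a sharp precision bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights given by the Eigenvector Method may be inefficient for the problem of minimizing simultaneously all discrepancies with a pairwise comparison matrix. Blanquero, Carrizosa and Conde certified this for a $4\times4$ matrix by interval arithmetic. We ask how much precision such a certificate may need.

For $N\times N$ matrices on Saaty's scale, we prove that the smallest possible distance from an inefficient eigenvector to the efficient set is $N^{-(1/4+o(1))N^2}$ as $N\to\infty$. The same estimate holds for the smallest positive distance from an efficient eigenvector to the inefficient vectors, and for the smallest nonzero relative difference between two weights. The constant $1/4$ is already attained by matrices with entries $1/2$, $1$, $2$ whose consistency index tends to zero.

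**Keywords:** Analytic Hierarchy Process, Vector Optimization, Eigenvector Method, Separation bounds, Continued fractions.

## 1 Introduction

In the Analytic Hierarchy Process, [12], judgments on $N$ alternatives are collected in a positive reciprocal matrix $A=(a_{ij})$, $a_{ji}=1/a_{ij}$. The Eigenvector Method takes as weights the positive solution $x$ of
$$Ax=\lambda_{\max}x,$$
which we call *the eigenvector* of $A$. The *consistency index* of $A$ is $(\lambda_{\max}-N)/(N-1)$.

A positive vector is *efficient* if it is Pareto optimal for
$$\min_{x\in\mathbb R^N_{++}}\left(\left|\frac{x_i}{x_j}-a_{ij}\right|\right)_{i\ne j}.\tag{X}$$
Let $G(x)$ be the digraph on $\{1,\dots,N\}$ with an arc $(i,j)$, $i\neq j$, whenever $x_i\ge a_{ij}x_j$. Blanquero, Carrizosa and Conde [3, Corollary 10] proved that
$$x\text{ is efficient}\iff G(x)\text{ is strongly connected.}\tag{1}$$
They then exhibited an inefficient eigenvector, finding the signs of the numbers $x_i-a_{ij}x_j$ by interval arithmetic. Later work gave inefficient eigenvectors with arbitrarily small consistency index, [4], further linear programming tests, [6], and classes of matrices for which the answer is known, e.g. [1, 8]. See [5] for a survey.

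The eigenvector is in general irrational, so in practice such tests are run on an approximation or an enclosure of it. This leads to the question of how accurate the approximation must be. We measure errors by
$$\operatorname{dist}(x,y)=\max_{i,j}\left|\log\frac{x_i}{x_j}-\log\frac{y_i}{y_j}\right|,$$
and define the *margin* of a matrix $A$ with eigenvector $x$ as
$$\delta(A)=\inf\{\operatorname{dist}(x,y):\ y\in\mathbb R^N_{++},\ \text{exactly one of }x,y\text{ is efficient}\}.$$
Throughout, entries belong to a fixed *scale* $S$: a finite set of positive rationals, closed under reciprocals and containing $1/2,1,2$. The main example is Saaty's scale $\{1/9,\dots,1/2,1,2,\dots,9\}$.

We know of no earlier worst-case estimates of the margin. The closest results concern eigenvalues of integer matrices with entries bounded by $H$. It follows from Mahler [9] that distinct eigenvalues differ by at least $(2H\sqrt N)^{-N^2}$. Abrams, Landau, Pommersheim and Srivastava [2], using polynomials of Mignotte [11], construct gaps $H^{-N^2/16+o(N^2)}$. For fixed $H$ the logarithms of these bounds differ by a factor of order $\log N$, and the matrices of [2] are not reciprocal. From [2, 11] we take the idea of exploiting a multiple root under a very small perturbation.

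We show that the smallest positive margin is
$$N^{-(1/4+o(1))N^2}.$$
Section 2 proves that no positive margin is smaller. Sections 3 and 4 construct matrices attaining the bound for every large $N$.

## 2 A finite-precision test for efficiency

Let $q$ be a common denominator of $S$, let $H=q\max S$, and put
$$\beta_N=(4H^2N)^{-(N+3)^2/4}.$$

**Theorem 1** *Let $x$ be the eigenvector of an $N\times N$ matrix $A$ with entries in $S$, and let $i\ne j$, $a\in S$. Then either $x_i=ax_j$ or $|\log(x_i/(ax_j))|\ge\beta_N$.*

**Proof**

Put $C=2H\sqrt N$. The matrix $M=qA$ has integer entries in $[1,H]$ and dominant eigenvalue $\Lambda\le HN$. Normalize $x$ by $\max_k x_k=1$, so that $\min_k x_k\ge1/H$. Let $c$ be the integer row vector $q\mathbf e_i^\top-qa\,\mathbf e_j^\top$, and suppose that $cx\neq0$. Its Euclidean norm satisfies $1\le\|c\|\le C$.

Let $c_k=cM^k$, and let $n$ be the dimension of the span of all the $c_k$. Then $c_0,\dots,c_{n-1}$ is a basis of this span. Let $u$ be the positive left eigenvector of $M$ with $\|u\|=1$. By Perron's theorem, $\Lambda^{-k}c_k\to(cx/ux)\,u$. Hence $u=\sum_{k<n}z_kc_k$ for some real $z_k$, and
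$$\frac1H\le ux=(cx)\sum_{k<n}z_k\Lambda^k.\tag{2}$$

For $I\subseteq\{0,\dots,N-1\}$, let $\operatorname{vol}(I)=\|\bigwedge_{k\in I}c_k\|$, with $\operatorname{vol}(\emptyset)=1$. Suppose that $I\subseteq\{0,\dots,k\}$ with $k\ge1$, and put $I'=\{l-1:l\in I,\ l\ge1\}$ and $k'=|I'|\le k$. If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $M$, then
$$\operatorname{vol}(I)\le C\,\sigma_1\cdots\sigma_{k'}\operatorname{vol}(I').$$
Since $\sum_l\sigma_l^2\le H^2N^2$ and $(N/k')^{k'}\le e^{N/e}$, the arithmetic-geometric mean inequality gives
$$\sigma_1\cdots\sigma_{k'}\le\left(\frac{H^2N^2}{k'}\right)^{k'/2}\le(H\sqrt N)^k\,e^{N/(2e)}.$$
The final bound also holds for $k'=0$. Iterating for $k=N-1,\dots,1$ and using $e^{1/e}<2$, we obtain, for every $I$,
$$\operatorname{vol}(I)\le C^{N+N(N-1)/2}.\tag{3}$$

Let $I_0=\{0,\dots,n-1\}$. Taking the exterior product of $u$ with the vectors $c_l$, $l\in I_0\setminus\{k\}$, yields $|z_k|\operatorname{vol}(I_0)\le\operatorname{vol}(I_0\setminus\{k\})$. Moreover $\operatorname{vol}(I_0)\ge1$, because $c_0,\dots,c_{n-1}$ are independent integer vectors. So the right-hand side of (3) bounds each $|z_k|$. As $\sum_{k<n}\Lambda^k\le C^{2N}$, (2) implies
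$$|cx|\ge C^{-1-3N-N(N-1)/2}.$$
Finally, $qx_i$ and $qax_j$ are at most $H$, so their logarithms differ by at least $|cx|/H\ge C^{-(N+3)^2/2}=\beta_N$. □

This gives a test which also handles exact ties.

**Corollary 2** *Let $A$ be reciprocal with entries in $S$, and let $x$ be its eigenvector.*

1. *If $\operatorname{dist}(x,y)<\beta_N/2$ and $i\neq j$, then $(i,j)$ is an arc of $G(x)$ iff $\log(y_i/(a_{ij}y_j))>-\beta_N/2$.*
2. *If $x$ is inefficient, then $\delta(A)\ge\beta_N$. If $x$ is efficient, then $\delta(A)=0$ or $\delta(A)\ge\beta_N$.*

**Proof**

Part 1 is immediate from Theorem 1. For Part 2, let $\operatorname{dist}(x,y)<\beta_N$. Every strict inequality between $x_i$ and $a_{ij}x_j$ then holds for $y$ as well. By (1), $x$ is inefficient iff some nonempty proper set $I$ satisfies $x_i<a_{ij}x_j$ for all $i\in I$, $j\notin I$. In that case $y$ is also inefficient.

If $x$ is efficient and $y$ is not, take such a set $I$ for $y$. Then $x_i\le a_{ij}x_j$ for $i\in I$, $j\notin I$. Multiplying the $x_i$, $i\in I$, by any positive factor below $1$ makes $x$ inefficient, so $\delta(A)=0$. □

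## 3 Continuants and reciprocal matrices

To show that $\beta_N$ is sharp we need a linear recurrence whose last term has a root of very high multiplicity, and a way of placing it inside a reciprocal matrix at the cost of about one alternative per term.

The *continuants* are defined by $K()=1$, $K(y_1)=y_1$ and
$$K(y_1,\dots,y_k)=y_kK(y_1,\dots,y_{k-1})+K(y_1,\dots,y_{k-2}).\tag{4}$$
For a word $w=(w_1,\dots,w_l)$ of numbers, write $K_w(t)=K(w_1t,\dots,w_lt)$ and $\bar w=(-w_l,\dots,-w_1)$.

**Lemma 3** *Let $d=2r+1$ with $r\geq1$ an integer, let $\theta>0$ be rational, and let $\eta>0$. There is a word $g=(g_1,\dots,g_d)$ of nonzero rationals, with denominators prime to $3$ and $|g_k|\le\eta$, such that*
$$K_g(t)=g_1\cdots g_d\;t\,(t^2-\theta)^r.$$

**Proof**

We use the classical relation between Hankel determinants and Euclid's algorithm, [14]. Let $Q(t)=\sum_{j=0}^rq_{2j}t^{2r-2j}$, and set $q_l=0$ for all other $l$. Thus $Q(t)/t^d=\sum_lq_lt^{-l-1}$.

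For $1\le k\le d$, separating even and odd indices gives
$$\det(q_{i+j})_{0\le i,j<k}=\det(q_{2i+2j})_{0\le i,j<\lceil k/2\rceil}\cdot\det(q_{2i+2j+2})_{0\le i,j<\lfloor k/2\rfloor}.$$
Each factor is a nonzero polynomial in $q_0,q_2,\dots,q_{2r}$: it equals $\pm1$ when its antidiagonal variable is $1$ and the others are $0$. Fix rational values for which these $d$ determinants are all nonzero.

Let $R_0=t^d$, $R_1=Q$, $R_2,\dots$ be the remainders in Euclid's algorithm. We claim that $\deg R_k=d-k$ for $k\le d$. At a first failure we would have $\deg R_k<d-k$ and $R_k=UQ-U_1t^d$, for polynomials $U,U_1$ with $\deg U=k-1$. The coefficients of $t^{-1},\dots,t^{-k}$ in $UQ/t^d$ would then vanish. This makes the $k$-th Hankel matrix singular, a contradiction.

The remainders are alternately odd and even, so all quotients are multiples of $t$. Denote them, from last to first, by $\gamma_1t,\dots,\gamma_dt$. By (4), $K_\gamma=R_0/R_d$.

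Now perform the same steps with $R_0=t(t^2-\theta\zeta^2)^r$ and the same $Q$. The only divisions are by leading coefficients which are nonzero at $\zeta=0$. Hence each $\gamma_k$ becomes a function in $\mathbb Q(\zeta)$ which is finite and nonzero at $0$. Put $g_k=\zeta\gamma_k(\zeta)$. Then $K_g(t)=K_\gamma(\zeta t)$ is a constant multiple of $t(t^2-\theta)^r$, with leading coefficient $g_1\cdots g_d$. For $\zeta=(3/4)^j$ and $j\to\infty$, every $g_k$ tends to $0$ in both the real and the $3$-adic absolute value. Any large $j$ therefore works. □

Multiplicities are increased by the folding lemma for continued fractions, [10, 13], whose short proof we include.

**Lemma 4** *Let $z^{(0)}=z$ be a word, and let $z^{(j+1)}=(z^{(j)},1,\overline{z^{(j)}})$. Then $z^{(j)}$ consists of $2^j$ words, alternately $z$ and $\bar z$, separated by single letters $\pm1$, and*
$$K_{z^{(j)}}(t)=\pm t^{2^j-1}K_z(t)^{2^j}.$$

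**Proof**

Let $z$ have length $l$, and let $z'$ be $z$ without its last letter. Continuants are invariant under reversal, so $K_{\bar z}=(-1)^lK_z$ and $K_{\overline{z'}}=(-1)^{l-1}K_{z'}$. Expanding at the middle letter,
$$K_{(z,1,\bar z)}=tK_zK_{\bar z}+K_{z'}K_{\bar z}+K_zK_{\overline{z'}}=(-1)^l\,tK_z^2.$$
Both assertions follow by induction. □

Reciprocity forces every comparison to act in both directions. The next device cancels one of them. We write $J$ for a matrix of ones and $B=A-J$.

**Definition 5** *A* connection *is a set of ordered pairs $(u,v)$ of distinct alternatives, containing no two opposite pairs, each pair having a colour $0$, $1$ or $2$. We call $u$ a source of $v$, and $v$ a target of $u$. To* install *the connection is to set $a_{vu}=2$ for colours $0,1$, $a_{vu}=1/2$ for colour $2$, and $a_{uv}=1/a_{vu}$.*

*Given weights $x$, the connection is* balanced *if, for every alternative, its sources of each colour have the same total weight, and so do its targets of each colour. The first common value is said to be* delivered *to that alternative.*

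**Lemma 6** *Installing a balanced connection on entries previously equal to $1$ adds to each $\frac23(Bx)_v$ the amount delivered to $v$.*

**Proof**

In row $v$ of $B$, the sources of the three colours have coefficients $1,1,-\frac12$, with sum $\frac32$. The targets have coefficients $-\frac12,-\frac12,1$, with sum $0$. □

Two kinds of connection will be used repeatedly. A *triad* is a list $(X_0,X_1,X_2)$ of disjoint nonempty sets of alternatives with equal total weight. A *triple* is a triad of singletons. The *wire* from a triad $X$ to a disjoint triad $X'$ contains all pairs in $X_i\times X'_{i+c}$, with colour $c$, indices being taken modulo $3$. It is balanced, and it delivers the total weight of $X_0$ to every member of $X'$.

The second kind multiplies by large integers. It rests on the well-known eigenspaces of net graphs, [7]. Let $s\ge6$ be a multiple of $3$, let $p\ge s$ be prime, and put
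$$\Omega=\mathbb F_p^2\times\{0,\dots,s-1\}.$$
Reserve three disjoint sets $\Gamma_0,\Gamma_1,\Gamma_2$, each of $\lfloor p/s\rfloor$ directions of the plane $\mathbb F_p^2$. For a line $\ell$ which misses the origin and has an unreserved direction, and for $1\le j<s$, define
$$\varphi_{\ell,j}=(\mathbf 1_\ell-\mathbf 1_{\ell_0})\otimes(\mathbf e_j-\mathbf e_0)\in\{0,\pm1\}^\Omega,$$
where $\ell_0$ is the parallel to $\ell$ through the origin. The number of these vectors is
$$(p+1-3\lfloor p/s\rfloor)(p-1)(s-1)\ge(s-5)p^2.\tag{5}$$
Nonparallel lines meet exactly once. Hence, for two such pairs $(\ell,j)$ and $(\ell',j')$,
$$\sum_{\omega\in\ell'\times\{j'\}}\varphi_{\ell,j}(\omega)=\begin{cases}p&\text{if }(\ell,j)=(\ell',j'),\\0&\text{otherwise.}\end{cases}\tag{6}$$

Let $V$ be the span of the $\varphi_{\ell,j}$. Its vectors sum to zero on every set $\{y\}\times\{0,\dots,s-1\}$ and on every set $\mathbb F_p^2\times\{j\}$. A *layer* is a copy of $\Omega$ carrying weights in $\mathbf 1+V$. Splitting $\{0,\dots,s-1\}$ into thirds makes each layer a triad.

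**Lemma 7** *Consider two disjoint layers, the first with weights $\mathbf 1+\varphi$, and an integer $\gamma$ with $0<|\gamma|\le p/s$. There is a balanced connection from the first to the second which delivers $c\mathbf 1+\gamma\varphi$, where $c$ is an integer in $[0,p^2]$.*

**Proof**

For $k=0,1,2$, choose $|\gamma|$ directions in $\Gamma_k$. Let $E_k$ be the $0$-$1$ matrix joining distinct points of $\mathbb F_p^2$ which lie on a line with a chosen direction. The function $\mathbf 1_\ell-\mathbf 1_{\ell_0}$ sums to zero on each such line, so $E_k$ multiplies it by $-|\gamma|$.

Let $P$ be the $s\times s$ matrix $I$ if $\gamma<0$, and $J-I$ if $\gamma>0$. The three matrices $E_k\otimes P$ are symmetric $0$-$1$ matrices with disjoint supports. Each acts on $V$ as multiplication by $\gamma$, and all their row sums equal one integer $c\le p^2$. Use the support of $E_k\otimes P$ as the pairs of colour $k$. □

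We call this connection an *amplifier of gain $\gamma$*.

## 4 The Eigenvector Method near the boundary of the efficient set

In the matrices below, $\lambda_{\max}$ lies within about $N^{-N/2}$ of a prescribed rational number. The difference between two weights is a rational function of $\lambda_{\max}$ which vanishes to order about $N/2$ at that number, and its sign decides efficiency.

**Theorem 8** *Let $\varepsilon>0$ and $\tau_N=N^{-(1/4-\varepsilon)N^2}$. For every sufficiently large $N$ there are reciprocal $N\times N$ matrices $A^+,A^-$, with entries in $\{1/2,1,2\}$ and consistency index at most $\varepsilon$, such that:*

1. *The eigenvector of $A^+$ is efficient, that of $A^-$ is not, and $0<\delta(A^\pm)\le\tau_N$.*
2. *Every vector dominating the eigenvector of $A^-$ in (X) is within distance $\tau_N$ of it.*
3. *In each eigenvector, the logarithms of the two largest distinct weights differ by at most $\tau_N$.*

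**Proof**

Fix a multiple $s\ge75$ of $3$ with $4/s\le\varepsilon$ and $\frac14(1-73/s)^2>\frac14-\varepsilon$. In what follows $N$ is large in terms of $s$, and implied constants may depend on $s$.

*Parameters.* Let $m$ be the power of $2$ with $s+72\le N/(2m)<2(s+72)$. Let $d=2r+1$ be the largest odd integer not exceeding $N/(2m)-70$. Then
$$s\le d\le3s,\qquad 2m(d+70)\le N<2m(d+72),\qquad N\le8sm.\tag{7}$$
By the prime number theorem there is a prime $p$ with
$$(s-6)p^2\le m\le(s-5)p^2.\tag{8}$$

Choose $\kappa\in\{1,2,3\}$ with $\kappa\equiv2N\pmod3$. Take $g$ from Lemma 3 with $\theta=3/\kappa$ and $\eta=1/(5s^2)$. Let $D$ be a common denominator of its letters, prime to $3$. Only finitely many pairs $(d,\kappa)$ occur, so $D=O(1)$.

Choose a positive multiple $h$ of $D$, prime to $3$, such that
$$\rho:=\frac{\kappa h^2-2N}{3}\in[3m,4m].$$
This is possible because the permitted interval for $h$ has length of order $\sqrt N$. As $h^2\equiv1\pmod 3$, $\rho$ is an integer. Put
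$$\mu_0=\frac{h^2}{\theta}=\frac{2N}3+\rho\le N.$$
Since $h\le\sqrt{3N}\le5sp$, the word $w=hg$ consists of nonzero integers of absolute value at most $p/s$.

*The recurrence.* Apply Lemma 4 to $z=(0,0,w,0,0)$ with $2^j=2m$. Since $K_z=K_w$, this gives a word $f=(f_1,\dots,f_L)$, with $L=2m(d+5)-1$ and
$$K_f(t)=\pm t^{2m-1}K_w(t)^{2m}.\tag{9}$$

Consider the positions $0,\dots,L$. For $b=1,\dots,2m$, *block* $b$ consists of the positions $k_b,\dots,k_b+d$, where $k_b=(b-1)(d+5)+2$. Its letters are $(0,w)$ for odd $b$ and $(0,\bar w)$ for even $b$. The other $8m$ positions are called *free*. Their letters lie in $\{0,\pm1\}$ (position $0$ has none), and the two letters following each block are $0$. Positions $L-1$ and $L$ are free.

Let $\nu(k)$ count the blocks ending before position $k$. For $|\mu-\mu_0|\le1$, put $t=\mu^{-1/2}$ and
$$\alpha_k=p^{\nu(k)}\,t^{k+2}K(f_1t,\dots,f_kt),\qquad \alpha_{-1}=0.$$
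By (4),
$$\mu\alpha_k=\begin{cases}1&\text{if }k=0,\\ p\,\alpha_{k-2}&\text{at the two positions following a block},\\ f_k\alpha_{k-1}+\alpha_{k-2}&\text{otherwise.}\end{cases}\tag{10}$$
We have $pt\le1$, $|f_k|t\le1$ and $\nu(k)\le k/2$. Therefore
$$|\alpha_k|\le\mu^{-1}2^kt^{k-\nu(k)},\qquad\sum_k|\alpha_k|\le2/\mu.\tag{11}$$

By (11) and the intermediate value theorem, we can fix $\mu\in[\mu_0-1,\mu_0+1]$ such that
$$\mu-\mu_0=2\alpha_{L-1}/\mu.\tag{12}$$
Lemma 3 gives
$$K_w(t)=g_1\cdots g_d\;ht\left(\frac{\theta(\mu_0-\mu)}{\mu}\right)^r.\tag{13}$$
If $\mu=\mu_0$, then (9), (12) and (13) would give $\alpha_L=\alpha_{L-1}=0$. Running (4) backwards would then yield $K()=0$. Hence $\mu\ne\mu_0$.

From (11), (12), $L\le N$ and $\mu\ge N/2$ we obtain
$$0<|\mu-\mu_0|\le2^L\mu^{-md}\le4^NN^{-md}.$$
By (9) and (13), $0<|\alpha_L|\le|\mu-\mu_0|^{m(d-1)}$. By (7), $(1-73/s)N/2\le m(d-1)\le N/2$. Thus
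$$0<|\alpha_L|\le2^{N^2}N^{-(1-73/s)^2N^2/4}\le\tau_N.\tag{14}$$

Choose a sign $\sigma=\pm1$, and define five more numbers by
$$\begin{aligned}\mu\alpha_T&=\sigma\alpha_L-\alpha_Y,&\mu\alpha_Y&=2\alpha_T+2-\rho,\\ \mu\alpha_{T'}&=-\alpha_{Y'},&\mu\alpha_{Y'}&=2\alpha_{T'}+2-\rho,&\qquad\mu\alpha_Z&=\alpha_{Y'}.\end{aligned}\tag{15}$$
Solving,
$$\alpha_{Y'}=-\frac{\mu(\rho-2)}{\mu^2+2},\qquad\alpha_Y-\alpha_{Y'}=\frac{2\sigma\alpha_L}{\mu^2+2}.\tag{16}$$
So $\alpha_Y$ and $\alpha_{Y'}$ equal $-\rho/\mu_0+O(1/N)$, where $3/(8s)\le\rho/\mu_0\le3/s$. The other three numbers are $O(1/N)$.

*The weights.* We divide the alternatives into four groups and define $x$ on each.

(a) For $e\in\{0,1\}$ and $0\le i\le d$ there is a layer $\Omega_{e,i}$. By (5) and (8), we can assign to each block $b$ a vector $\varphi_b=\varphi_{\ell_b,j_b}$ so that distinct blocks of the same parity receive distinct vectors. The weights on $\Omega_{e,i}$ are
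$$\mathbf 1+\sum_{b\equiv e\ (\mathrm{mod}\ 2)}\alpha_{k_b+i}\,\varphi_b.$$
For $i\in\{0,1,d-1,d\}$ we take three identical copies of the layer, and the three copies of each point form a triple. The other layers are called *single*.

(b) Each free position, and each symbol $T,T',Y,Y',Z$, is a *node*. A node $n$ has two triples $n^+,n^-$, whose members have weights $1+\alpha_n$ and $1-\alpha_n$ respectively.

(c) There is one triple $W$, whose members have weight $1+(\mu-\mu_0)/2$.

(d) The remaining $R$ alternatives form the *reservoir* and have weight $1$.

Group (a) has $2(d+9)sp^2\le2m(d+31)$ members, since $sp^2\le(1+7/s)m$. Groups (b) and (c) have $48m+33$ members. By (7), they fit, and $R\ge30m-33\ge6\rho+1$.

Outside $Y^\pm$ and $Y'^\pm$, all weights are $1+O(1/N)$. All weights lie in $(3/4,5/4)$, and their sum is
$$N+\tfrac32(\mu-\mu_0)=\tfrac32(\mu-\rho).$$
Hence $Ax=\frac32\mu x$ is equivalent to
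$$\tfrac23(Bx)_v=\rho+\mu(x_v-1)\qquad\text{for every }v.\tag{17}$$

*The matrix.* Starting from $A=J$, we make the following changes. Here $e$ denotes the parity of $b$.

(i) For $1\le i\le d$, install an amplifier of gain $f_{k_b+i}$ from the first copy of $\Omega_{e,i-1}$ to each copy of $\Omega_{e,i}$. This is done once for each $e$, as the gain depends only on $e$ and $i$. For $2\le i\le d$, install likewise an amplifier of gain $1$ from $\Omega_{e,i-2}$.

(ii) For each block $b$ and $i\in\{0,1\}$, let $k=k_b+i-2$, a free position. Install a wire from $k^\pm$ to the triple of every $\omega\in\Omega_{e,i}$ with $\varphi_b(\omega)=\pm1$. These wires deliver $|\varphi_b|+\alpha_k\varphi_b$.

(iii) For each block $b$ and $i\in\{d-1,d\}$, let $k=k_b+i+2$. Install wires to $k^+$ from the triples of the points of $\ell_b\times\{j_b\}$ in $\Omega_{e,i}$. Install wires to $k^-$ from the triples of the other points of $\ell_b\times\{0,\dots,s-1\}$. By (6) and the zero sums of the vectors in $V$, they deliver $p+p\alpha_{k-2}$ and $p(s-1)-p\alpha_{k-2}$ respectively.

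(iv) In (10), the remaining nonconstant terms at free positions $n$ have the form $\pm\alpha_{n'}$ with $n'$ free. For a plus sign, install wires from $n'^\pm$ to $n^\pm$. For a minus sign, install them from $n'^\mp$ to $n^\pm$. Treat in the same way the term $\sigma\alpha_L$ in the equation of $T$, and the term $\alpha_{Y'}$ in that of $Z$. Install also a wire from $(L-1)^+$ to $W$.

(v) Set $a_{uv}=2$ and $a_{vu}=1/2$ for all $(u,v)$ in $Y^+\times T^+$, $Y^-\times T^-$, $Y'^+\times T'^+$ and $Y'^-\times T'^-$. This adds $2(1\pm\alpha_T)$ to $\frac23Bx$ on $Y^\pm$, and $-(1\pm\alpha_Y)$ on $T^\pm$. The same holds with primes.

No pair of alternatives is used twice. By Lemmas 6 and 7 and equations (10), (12) and (15), every $v$ outside the reservoir now satisfies
$$\tfrac23(Bx)_v=c_v+\mu(x_v-1),$$
where $c_v$ is an integer, constant on each single layer and each triple. It equals $\rho$ on $Y^+\cup Y'^+$ and $4-\rho$ on $Y^-\cup Y'^-$. Elsewhere $-1\le c_v\le2m$, because $2p^2+m\le2m$ and $p(s-1)\le m$. Thus $1\le\rho-c_v\le2\rho$ except on $Y^+\cup Y'^+$, where $\rho-c_v=0$. Two further steps give (17).

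(vi) Choose $2\rho$ disjoint triples in the reservoir. To each single layer and each triple outside the reservoir, install wires from $\rho-c_v$ of them.

(vii) Identify the reservoir with $\mathbb Z_R$. Install the pairs $(u,u+j)$, $1\le j\le3\rho$, with colour $j$ modulo $3$. As $R>6\rho$, this is a balanced connection, and it delivers $\rho$.

Now (17) holds. Since $x$ is positive, it is the eigenvector of $A$, and $\lambda_{\max}=\frac32\mu\le N+6m+2$. The consistency index is therefore at most $4/s\le\varepsilon$.

*Efficiency.* Every ratio of weights lies strictly between $1/2$ and $2$. So $(u,v)$ is not an arc of $G(x)$ if $a_{uv}=2$. If $a_{uv}=1/2$ it is a *strict* arc, meaning that $x_u>a_{uv}x_v$. In particular, if a wire joins two triads, each member of either has a strict arc to the other triad and a strict arc from it.

The strict arcs $(u,u+1)$ make the reservoir strongly connected. Every other alternative outside $Y^+\cup Y'^+$ is wired to the reservoir by (vi), and $Y'^+$ is wired to $Z^+$. Hence the complement $U$ of $Y^+$ is strongly connected by strict arcs. Each member of $Y^+$ receives strict arcs from $T^+$.

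The entries in the rows of $Y^+$ equal $2$ in the columns of $T^+$, and $1$ elsewhere. All weights outside $Y^+\cup Y'^+$ exceed those on $Y^+\cup Y'^+$. So an arc leaving $Y^+$ can only end in $Y'^+$, and all such arcs are present exactly when $\alpha_Y\ge\alpha_{Y'}$. By (1), (14) and (16),
$$x\text{ is efficient}\iff\sigma\alpha_L>0.$$
Let $A^+$ and $A^-$ be the matrices obtained with $\sigma\alpha_L>0$ and $\sigma\alpha_L<0$ respectively.

For $A^+$ the strict arcs alone form a strongly connected digraph, so $\delta(A^+)>0$. Corollary 2 gives $\delta(A^-)>0$. In both cases, moving the common weight of $Y^+$ just past $1+\alpha_{Y'}$ reverses the answer. Thus, by (14) and (16),
$$\delta(A^\pm)\le\tfrac43|\alpha_Y-\alpha_{Y'}|\le\tau_N,$$
which proves Part 1.

Let $y$ dominate $x$ for $A^-$. Along each arc $(u,v)$ of $G(x)$ we must have $y_u/y_v\le x_u/x_v$. Hence $y_v/x_v$ is constant on each of the strongly connected sets $U$ and $Y^+$. Rescale so that $y=x$ on $U$ and $y=\chi x$ on $Y^+$. The discrepancy between $Y^+$ and $Y'^+$ does not increase, so
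$$|\chi-1|\,(1+\alpha_Y)\le2|\alpha_Y-\alpha_{Y'}|.$$
By (16), $\operatorname{dist}(x,y)=|\log\chi|\le|\alpha_L|$, which proves Part 2.

The two largest distinct weights are $1-\alpha_Y$ and $1-\alpha_{Y'}$, so Part 3 follows from (14) and (16). □

Theorems 1 and 8 and Corollary 2 together give the announced result.

**Corollary 9** *Fix a scale $S$, for instance Saaty's. Over the reciprocal $N\times N$ matrices with entries in $S$, each of the following equals $N^{-(1/4+o(1))N^2}$ as $N\to\infty$:*

1. *The smallest distance from an inefficient eigenvector to the efficient set.*
2. *The smallest positive distance from an efficient eigenvector to the set of inefficient vectors.*
3. *The smallest nonzero value of $|\log(x_i/x_j)|$, where $x$ is the eigenvector.*

**Remark 10** An approximation of the eigenvector with $(\frac14+o(1))N^2\log_2N$ correct bits always suffices to decide its efficiency, by Corollary 2. With $(\frac14-\varepsilon)N^2\log_2N$ bits and $N$ large, even an exact efficiency test applied to the approximation can give the wrong answer about the eigenvector, in either direction. This is a bound on the accuracy of approximations and enclosures, and it does not imply that deciding efficiency is computationally hard. Our examples require large $N$, and we do not determine the smallest margins for the small orders common in applications.
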